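# A Hierarchy and a Dichotomy for Correspondence on Subordination Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Domenico et al. [4] proved that clopen-analytic modal axioms have first-order correspondents on algebras with subordination, precontact and dual precontact relations. We determine what happens beyond this class. In particular:

- We show that axioms with $r\ge2$ alternations of Skeleton and PIA nodes have $\Pi^1_{r-1}$ correspondents. This is optimal for every $r$, already for Sahlqvist axioms on countable Boolean algebras with one subordination relation.
- We show that, on countable algebras, every axiom with an $L_{\omega_1\omega}$ or existential second-order correspondent has an infinitary $\forall\exists$ one. Under projective determinacy, every other axiom is $\boldsymbol\Pi^1_n$-complete for some $n$.
- We construct Sahlqvist axioms, in several relations, which encode arbitrary lightface projective sets of reals.

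It follows that the statement "on countable algebras, every axiom has an infinitary $\forall\exists$ correspondent or is $\boldsymbol\Pi^1_1$-hard" is equivalent to Menger's conjecture for lightface projective sets. For two alternations it is a theorem of ZFC. For three or more it is independent of ZFC, provided that an inaccessible cardinal is consistent.

## 1 Introduction

Subordination algebras serve as models both of regions of space and of normative systems in input/output logic. A modal formula is evaluated on such an algebra $A$ by letting its variables range in $A$ and computing its value in the canonical extension $A^\delta$ [5, 6]. The correspondence problem asks when validity in this sense can be expressed inside $A$.

The general positive answer in [4] covers the *clopen-analytic* inequalities. Along each branch of such an inequality, a block of Skeleton nodes is followed by a block of PIA nodes, and an algorithm turns this shape into a $\forall\exists$-sentence. Correspondence with conditions on dual spaces is studied in [1, 5, 6, 17]. Some difficulty is to be expected outside the analytic shape, since the formulas valid on a subordination algebra need not be closed under substitution [5, Example 2.3]. Still, one might hope to reach all Sahlqvist axioms by allowing more quantifier alternations, infinitary connectives, or a fixed number of set quantifiers.

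The present paper shows that none of these suffices. We define the *rank* of an axiom as its number of alternations between Skeleton and PIA blocks, so that rank 1 means clopen-analytic. We then measure the complexity of the set of countable algebras on which an axiom is valid.

| Rank | Correspondent | On countable algebras: infinitary $\forall\exists$, or else $\boldsymbol\Pi^1_1$-hard? |
|---|---|---|
| $1$ | first-order $\forall\exists$ [4] | always $\forall\exists$ |
| $2$ | $\Pi^1_1$, optimal | yes, in ZFC |
| $r\ge3$ | $\Pi^1_{r-1}$, optimal | iff all lightface $\Sigma^1_{r-1}$ Menger sets are $\sigma$-compact |

The condition in the last row fails if $\mathrm V=\mathrm L$, and is consistent relative to an inaccessible cardinal. The word "infinitary" cannot be dropped, even for Sahlqvist axioms of rank 2 (Corollary 6.5).

On Kripke frames the situation is different. Frame consequence is as strong as second-order logic [15], but validity on a given frame is always a $\Pi^1_1$ condition, and for Sahlqvist axioms it is first-order. We know of no earlier work on the descriptive complexity of validity on subordination algebras.

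The set-theoretic ingredients come from the theory of hyperspaces. We use the dichotomy of Kechris, Louveau and Woodin for $\sigma$-ideals of compact sets [10]. Our hardness criterion is modelled on a theorem of Gartside, Medini and Zdomskyy, which characterizes hereditarily Baire hyperspaces by the Menger property (see [11]).

**Structure of the paper.** Section 2 fixes notation and introduces the rank. Section 3 proves the hierarchy theorem and Section 4 the dichotomy, which Section 5 applies to the McKinsey axiom. Section 6 contains the main construction. Section 7 derives the independence result, and Section 8 lists open questions.

## 2 Preliminaries

### 2.1 Spd-algebras and validity

We follow [4, Section 2]. A *setting* consists of a finitely axiomatized variety of normal lattice expansions, together with finitely many symbols for subordination relations $\prec$, precontact relations $\mathcal C$ and dual precontact relations $\mathcal D$. Its models are the *spd-algebras*. We admit the one-element algebra.

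We take $\le$, $\prec$ and the *complements* of $\mathcal C$ and $\mathcal D$ as primitive relations. Spd-algebras are then axiomatized by finitely many universal Horn sentences.

Let $\mathbb H$ be an spd-algebra with domain $A$. The letters $a,b,c$ range over $A$, while $k$ and $o$ range over the closed and the open elements of $A^\delta$. Closed and open elements correspond to filters and ideals of $A$, respectively.

Each $\prec$ induces maps $\Diamond a=\bigwedge\{b\mid a\prec b\}$ and $\blacksquare a=\bigvee\{b\mid b\prec a\}$ from $A$ to $A^\delta$. The other relations induce antitone maps in the same way. Connectives $f\in\mathcal F$ are interpreted on $A^\delta$ by their $\sigma$-extensions, and connectives $g\in\mathcal G$ by their $\pi$-extensions. In each coordinate, $f^\sigma$ preserves all joins or turns all meets into joins, and dually for $g^\pi$. A *clopen term* uses only the operations of $A$.

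An inequality, or *axiom*, is *valid* on $\mathbb H$ if it holds in $A^\delta$ under all valuations into $A$. A *correspondent* of a set of axioms is a sentence which is true in exactly those spd-algebras on which these axioms are valid.

### 2.2 The rank of an axiom

In a signed generation tree, the *Skeleton* nodes are $+\vee$, $-\wedge$, $+f$ and $-g$. In distributive settings, $+\wedge$ and $-\vee$ are Skeleton too. A node is *PIA* if it becomes Skeleton when its sign is reversed.

**Definition 2.1.** A signed clopen term has *level* $0$. A signed formula has level at most $n+1$ if it has the form $\pm\varphi[\overline\alpha/!\overline x,\overline\beta/!\overline y]$, where

1. all inner nodes of $\pm\varphi$ are Skeleton;
2. the placeholders $\overline x$ and $\overline y$, each occurring once, are its positive and its negative leaves, respectively;
3. all $-\alpha$ and all $+\beta$ have level at most $n$.

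For $r\geq1$, an axiom $\varphi\le\psi$ has *rank* at most $r$ if $+\varphi$ and $-\psi$ have level at most $r+1$.

Thus each branch, read from the root until it enters a clopen term, consists of $r+1$ possibly empty blocks, alternately Skeleton and PIA. The axioms of rank 1 are the clopen-analytic ones. They have first-order $\forall\exists$ correspondents [4, Section 3].

The next lemma collects the facts on which that result rests [4, Sections 2.3, 2.5 and 3].

**Lemma 2.2.** Let $+\varphi(!\overline x,!\overline y)$ be Skeleton, with positive leaves $\overline x$ and negative leaves $\overline y$.

1. For all $\overline u,\overline v$ in $A^\delta$, we have $\varphi(\overline u,\overline v)=\bigvee\{\varphi(\overline k,\overline o)\mid\overline k\le\overline u,\ \overline v\le\overline o\}$.
2. The element $\varphi(\overline k,\overline o)$ is closed. It is below $c$ iff $\varphi(\overline a,\overline b)\le c$ for some $\overline a\ge\overline k$ and $\overline b\le\overline o$.
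3. The condition $\varphi(\overline a,\overline b)\le c$ is expressed by an existential first-order formula.

The order-dual statements hold when $-\varphi$ is Skeleton.

### 2.3 Boolean settings

A *Boolean setting* is that of Boolean algebras with finitely many subordination relations. Here $\neg$ counts as both Skeleton and PIA. Hence finitely many axioms $\varphi_i\le\psi_i$ can be merged into $\top\le\bigwedge_i(\neg\varphi_i\vee\psi_i)$ without raising the rank. We use *Sahlqvist* in the usual sense [2, Section 3.6], in which variable-free formulas are both positive and negative.

By duality [5, Section 1], these algebras are the clopen algebras of Stone spaces $X$ with closed relations $R$, where $a\prec_Rb$ iff $R^{-1}[a]\subseteq b$. Countable algebras correspond to metrizable spaces. Validity is truth at all points, in the Kripke sense, under all *clopen* valuations. We write $\langle R\rangle$ for the diamond of $R$, $[R]$ for $\neg\langle R\rangle\neg$, and $R(x)$ for the set of successors of $x$.

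**Lemma 2.3.** Let $\alpha$ be monotone in all its variables, and let $\beta$ be built from variables, $\top$, $\wedge$, $\vee$ and diamonds. If $\alpha\le\beta$ is valid on $X$, then it holds whenever its variables are assigned singletons.

*Proof.* By compactness, diamonds preserve closed sets and commute with down-directed intersections of closed sets (Esakia's lemma). The same holds for $\wedge$ and $\vee$, and hence for $\beta$. Now write each singleton as the intersection of its clopen neighbourhoods. ∎

### 2.4 The space of countable spd-algebras

Fix a setting, and let $\mathrm{Tm}$ be the set of clopen terms in the variables $g_0,g_1,\dots$. A countable spd-algebra with a generating sequence is determined by its *code*, which is the set of relational atoms over $\mathrm{Tm}$ that it satisfies. The codes form an effectively closed subspace $\mathcal S$ of $2^\omega$.

Let $\mathbb H_z$, with domain $A_z$, be the algebra coded by $z$. For a set $\Gamma$ of axioms, put
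$$\mathrm{Val}(\Gamma)=\{z\in\mathcal S\mid\Gamma\text{ is valid on }\mathbb H_z\},\qquad\mathrm{Ref}(\Gamma)=\mathcal S\setminus\mathrm{Val}(\Gamma).$$

For descriptive set theory we refer to [9]. A set is *hard* for a pointclass if every subset of $2^\omega$ in that class is a continuous preimage of it. It is *complete* if it also belongs to the class. Sentences of $L_{\omega_1\omega}$ define Borel subsets of $\mathcal S$, and second-order $\Pi^1_n$ sentences define lightface $\Pi^1_n$ subsets.

An *infinitary $\forall\exists$-sentence* is a countable conjunction of sentences $\forall\overline x\bigvee_{j<\omega}\exists\overline y_j\,\delta_j$, with each $\delta_j$ finitary and quantifier-free. The following is a version of a theorem of Vaught [16].

**Lemma 2.4.** $\mathrm{Val}(\Gamma)$ is $G_\delta$ iff $\Gamma$ has an infinitary $\forall\exists$ correspondent on countable algebras.

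*Proof.* All elements of $\mathbb H_z$ are named by terms, so such a sentence defines a $G_\delta$ set.

Conversely, let $\mathrm{Val}(\Gamma)=\bigcap_nO_n$, where $O_n$ is the union of the clopen sets defined by quantifier-free formulas $\delta_{n,j}$. Take the conjunction, over all $n$ and $m$, of the sentences $\forall g_0\dots g_m\bigvee_j\exists\overline g\,\delta_{n,j}$, where $\overline g$ lists the remaining variables of $\delta_{n,j}$.

A countable algebra validating $\Gamma$ satisfies this conjunction, because each finite sequence extends to a generating one. If a countable algebra satisfies the conjunction, it can be enumerated in stages so that its code lies in every $O_n$. ∎

A space is *Menger* if, from any sequence of open covers, one can select finitely many members of each so that the selected sets together form a cover. All $\sigma$-compact spaces are Menger, and $\omega^\omega$ is not. Menger conjectured that Menger sets of reals are $\sigma$-compact. This is true for $\boldsymbol\Sigma^1_1$ sets [8] and false in general [12].

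Both properties are preserved by countable unions, closed subspaces, continuous images and products with compact spaces. Hence:

$(*)$ If $Z,Z'$ are compact metrizable, $T\subseteq Z\times Z'$ is closed, and $M\subseteq Z'$ is Menger (resp. $\sigma$-compact), then so is $T^{-1}[M]$.

In particular, $(*)$ applies to preimages under continuous maps $Z\to Z'$.

## 3 Correspondence beyond rank one

In the Boolean setting with one relation, let $\theta_0=\top$ and $\theta_{m+1}=\neg\Diamond\theta_m$. Consider the variable-free, hence Sahlqvist, axioms
$$\rho_r:\qquad\Diamond^{r+1}\top\le\Diamond\theta_{r-1}.$$
The $r$ diamonds on the right are alternately PIA and Skeleton, so $\rho_r$ has rank at most $r$.

**Theorem 3.1.** Let $r\ge2$.

1. In every setting, each axiom of rank at most $r$ has a $\Pi^1_{r-1}$ correspondent on all spd-algebras.
2. $\mathrm{Val}(\rho_r)$ is $\boldsymbol\Pi^1_{r-1}$-complete.

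Step 1 below proves item 1, and Steps 2 and 3 prove item 2.

**Step 1 (iterated approximation).** Let $\mathrm{Ap}(+\theta,o)$ stand for $\theta\le o$, and let $\mathrm{Ap}(-\theta,k)$ stand for $k\le\theta$. We represent closed and open elements by unary predicates for filters and ideals. If $+\theta$ is decomposed as in Definition 2.1, then by Lemma 2.2.1, $\mathrm{Ap}(+\theta,o')$ is equivalent to
$$\forall\overline k\,\forall\overline o\,\big(\overline{\mathrm{Ap}(-\alpha,k)}\ \&\ \overline{\mathrm{Ap}(+\beta,o)}\Rightarrow\varphi(\overline k,\overline o)\le o'\big).\tag{1}$$
The case of $-\theta$ is dual. The consequent of (1) is first-order, by compactness and Lemma 2.2.

At level 1, $\mathrm{Ap}$ is first-order by the same facts. At level 2, each $\alpha$ is open and each $\beta$ is closed. By compactness and monotonicity, $\overline k$ and $\overline o$ can then be restricted to $A$, so $\mathrm{Ap}$ is again first-order. By induction, (1) shows that $\mathrm{Ap}$ is $\Pi^1_{n-2}$ at each level $n\ge3$.

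An axiom of rank at most $r$ is likewise equivalent to a formula of shape (1), with premises of level at most $r$ and consequent $\varphi(\overline k,\overline o)\le\psi(\overline k,\overline o)$. This consequent says that some $c\in A$ lies between its two sides, so it is first-order. The universal closure of the whole formula is therefore $\Pi^1_{r-1}$.

**Step 2 (layered spaces).** Let $\Lambda_1$ be the class of closed sets, let $\Lambda_2=F_\sigma$, and let $\Lambda_m=\boldsymbol\Sigma^1_{m-2}$ for $m\ge3$.

**Lemma 3.2.** Let $Z$ be a metrizable Stone space, and let $Y\subseteq Z$ be in $\Lambda_m$. There is a metrizable Stone space $X$ with a closed relation such that $Z$ is clopen in $X$, no edge ends in $Z$, no path has $m+1$ edges, and $Z\cap\Diamond\theta_{m-1}=Y$.

*Proof.* For $m=1$, add an isolated point $*$ and take the relation $Y\times\{*\}$.

Let $Y\in\Lambda_{m+1}$. Then $Y=S^{-1}[Z'\setminus Y']$ for some metrizable Stone space $Z'$, some $Y'\subseteq Z'$ in $\Lambda_m$, and some closed $S\subseteq Z\times Z'$. There are two cases.

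- If $m=1$, write $Y=\bigcup_iY_i$ with each $Y_i$ closed. Take $Z'=\omega+1$, $Y'=\{\omega\}$ and $S=(Z\times\{\omega\})\cup\bigcup_i(Y_i\times\{i\})$.
- If $m\ge2$, take $Z'=Z\times2^\omega$ and let $S$ be the converse of the projection. For $m=2$, this uses that $\boldsymbol\Sigma^1_1$ sets are projections of $G_\delta$ sets.

Apply the induction hypothesis to $Z'$ and $Y'$, and then add $Z$ disjointly, with the edges $S$. Since $Z'\cap\theta_m=Z'\setminus Y'$, we get $Z\cap\Diamond\theta_m=Y$. ∎

**Step 3 (marking).** Let $P\subseteq2^\omega$ be $\boldsymbol\Pi^1_{r-1}$. There is a set $Y\in\Lambda_r$ in $Z=2^\omega\times2^\omega$ such that $w\in P$ iff $\{w\}\times2^\omega\subseteq Y$.

Take the space given by Lemma 3.2. Add isolated points $e_0,\dots,e_r$, with an edge from $e_i$ to $e_j$ iff $i>j$. For $w\in2^\omega$, obtain $X_w$ by also adding an edge from each point of $\{w\}\times2^\omega$ to $e_r$.

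In $X_w$, the formula $\Diamond^{r+1}\top$ defines $\{w\}\times2^\omega$. The point $e_0$ satisfies every $\theta_m$, so $e_r$ refutes $\theta_{r-1}$. Hence $Z\cap\Diamond\theta_{r-1}$ is still $Y$, and $\rho_r$ is valid on $X_w$ iff $w\in P$.

All the $X_w$ have the same clopen sets. Fix an enumeration of them. The truth of $a\prec b$ depends on $w$ only through whether $\{w\}\times2^\omega\subseteq b$, which is a clopen condition. So the code of $X_w$ depends continuously on $w$. This completes the proof of Theorem 3.1. ∎

**Corollary 3.3.** For $r\geq2$, the axiom $\rho_r$ has no $L_{\omega_1\omega}$ or $\Sigma^1_{r-1}$ correspondent, and it is not equivalent to any set of axioms of rank less than $r$. This holds even on countable algebras.

*Proof.* In each case $\mathrm{Val}(\rho_r)$ would be $\boldsymbol\Sigma^1_{r-1}$. For the last case, note that there are only countably many axioms and that $\boldsymbol\Sigma^1_{r-1}$ is closed under countable intersections. ∎

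## 4 Dichotomy

**Theorem 4.1.** Let $\Gamma$ be a set of axioms in any setting.

1. If $\mathrm{Val}(\Gamma)$ is $\boldsymbol\Sigma^1_1$, then it is $G_\delta$. If it is $\boldsymbol\Pi^1_1$, then it is $G_\delta$ or $\boldsymbol\Pi^1_1$-complete.
2. Assume projective determinacy. If $\Gamma$ is finite, then $\mathrm{Val}(\Gamma)$ is $G_\delta$ or $\boldsymbol\Pi^1_n$-complete for some $n\ge1$.
3. $\mathrm{Val}(\Gamma)$ is $\boldsymbol\Pi^1_1$-hard iff $\mathrm{Ref}(\Gamma)$ is not Menger.

Write $V=\mathrm{Val}(\Gamma)$. Let $\mathcal K(\mathcal S)$ be the space of compact subsets of $\mathcal S$, with the Vietoris topology.

**Step 1 (sums).** A compact family of algebras can be merged into a single countable algebra. The argument extends the description of canonical extensions of Boolean products (cf. [7]) to the connectives induced by relations.

**Lemma 4.2.** There is a continuous map $\mathrm{sum}:\mathcal K(\mathcal S)\to\mathcal S$ such that $\mathrm{sum}(Z)\in V$ iff $Z\subseteq V$.

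*Proof.* Enumerate the countably many locally constant maps $\mathcal S\to\mathrm{Tm}$. Each determines an element of $\prod_{z\in Z}\mathbb H_z$, and these elements form a substructure $\mathbb H$, with domain $A$. Let $\mathrm{sum}(Z)$ be its code. An atom holds in $\mathbb H$ iff $Z$ is contained in a certain clopen subset of $\mathcal S$ which depends only on the atom. Hence $\mathrm{sum}$ is continuous.

We first show that $A'=\prod_{z\in Z}A_z^\delta$ is the canonical extension of the lattice $A$.

*Denseness.* Let $k\in A_z^\delta$ be closed. Consider the elements of $A$ which are given by a term $t$ on a clopen neighbourhood of $z$ and by $\bot$ elsewhere, where $k\le t$ at $z$. Their meet is $k$ at $z$ and $\bot$ elsewhere. Such meets join-generate $A'$. The argument for open elements is dual.

*Compactness.* Let $F$ be a filter and $I$ an ideal of $A$, with $\bigwedge F\le\bigvee I$ in $A'$. For each $z$ there are $a\in F$ and $b\in I$ with $a(z)\le b(z)$, and this inequality persists on a neighbourhood of $z$. Finitely many such neighbourhoods cover $Z$. The meet of the corresponding elements $a$ is below the join of the corresponding elements $b$.

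Next we show that all connectives are computed coordinatewise on $A'$.

*Arguments in $A$.* For the operations of $A$ the claim is clear. For $\Diamond$, suppose that $a(z)\prec t$ holds in $\mathbb H_z$. It then holds on a clopen neighbourhood of $z$. Let $b$ be $t$ on this neighbourhood and $\top$ elsewhere, so that $a\prec b$. This shows that $\{b(z)\mid a\prec b\}=\{c\mid a(z)\prec c\}$, whence $(\Diamond a)(z)=\Diamond(a(z))$. The other connectives induced by relations are treated in the same way, using $\top$ for those in $\mathcal F$ and $\bot$ for those in $\mathcal G$.

*Other arguments.* If $k\in A'$ is closed, then by compactness $\{a(z)\mid k\le a\}$ is coinitial in $\{c\in A_z\mid k(z)\le c\}$. The dual holds for open elements. So the claim extends to the tuples of closed and open elements on which $\sigma$- and $\pi$-extensions are first defined. It then extends to all tuples, by denseness and complete preservation or reversal of joins and meets.

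Finally, each projection $A\to A_z$ is onto. So an axiom is valid on $\mathbb H$ iff it is valid on every $\mathbb H_z$ with $z\in Z$. ∎

**Step 2 (proof of item 1).** The family $\mathcal I=\{Z\mid Z\subseteq V\}=\mathrm{sum}^{-1}[V]$ is a $\sigma$-ideal of compact sets. By [10], a $\sigma$-ideal of compact subsets of a compact metrizable space which is $\boldsymbol\Sigma^1_1$ or $\boldsymbol\Pi^1_1$ is either $G_\delta$ or $\boldsymbol\Pi^1_1$-complete.

In the first case $V$ is $G_\delta$, being the preimage of $\mathcal I$ under $z\mapsto\{z\}$. In the second case $V$ is $\boldsymbol\Pi^1_1$-hard, and hence not $\boldsymbol\Sigma^1_1$.

**Step 3 (proof of item 2).** By Theorem 3.1, there is a least $n\ge1$ with $V\in\boldsymbol\Pi^1_n$. If $n=1$, item 1 applies.

Let $n>1$, and let $P=\{w\mid\{w\}\times2^\omega\subseteq Y\}$ with $Y\in\boldsymbol\Sigma^1_{n-1}$. Under projective determinacy, Wadge's lemma holds for projective sets (cf. [9, 21.14]). So $Y$ reduces continuously to $V$, or $V$ reduces continuously to the complement of $Y$. The latter would contradict the choice of $n$. If $f$ reduces $Y$ to $V$, then $w\mapsto\mathrm{sum}(f[\{w\}\times2^\omega])$ reduces $P$ to $V$.

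**Step 4 (proof of item 3).** If $V$ is $\boldsymbol\Pi^1_1$-hard, then the set of binary sequences with infinitely many ones is a continuous preimage of $\mathrm{Ref}(\Gamma)$. This set is homeomorphic to $\omega^\omega$, so $\mathrm{Ref}(\Gamma)$ is not Menger, by $(*)$.

Conversely, suppose that $\mathrm{Ref}(\Gamma)$ is not Menger. Let $Z$ be the closure of $V$, and let $M=Z\setminus V$. Since $\mathcal S\setminus Z$ is $\sigma$-compact, $M$ is not Menger. So there are covers $(U_{m,i})_{i<\omega}$ of $M$ by clopen subsets of $Z$, one for each $m$, such that the set
$$U_f=\bigcup_m\bigcup_{i<f(m)}U_{m,i}$$
does not contain $M$ for any $f\in\omega^\omega$. Define $U_f$ in the same way for $f\in(\omega+1)^\omega$. Then $M\subseteq U_f$ iff $f\notin\omega^\omega$.

Let $P\subseteq2^\omega$ be $\boldsymbol\Pi^1_1$. Its complement is the projection of a closed subset of $2^\omega\times\omega^\omega$. Let $D$ be the closure of that subset in $2^\omega\times(\omega+1)^\omega$, and put
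$$F=\{(w,z)\in2^\omega\times Z\mid\exists f\,((w,f)\in D\ \&\ z\notin U_f)\}.$$
The set $F$ is a projection of a compact set, so it is closed. Its sections satisfy $F_w\subseteq V$ iff $w\in P$.

The map $w\mapsto F_w$ need not be continuous, so we enlarge its values inside $V$. For each binary word $s$ whose cylinder $[s]$ meets $Z$, choose $v_s\in V\cap[s]$. Call $s$ *active for $w$* if $F$ meets $[w{\restriction}|s|]\times[s]$. Put
$$g(w)=F_w\cup\{v_s\mid s\text{ is active for }w\}.$$

Prefixes of active words are active. So if $z$ is a limit of points $v_s$ with distinct active words $s$, then all prefixes of $z$ are active, and $z\in F_w$. Thus $g(w)$ is compact.

Moreover, $g(w)$ meets $[s]$ iff $v_{s'}\in[s]$ for some active $s'$ with $|s'|\le|s|$. Indeed, if $[s]$ contains any other point of $g(w)$, then $s$ itself is active. This condition depends only on $w{\restriction}|s|$, so $g$ is continuous.

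Hence $\mathrm{sum}\circ g$ reduces $P$ to $V$. This completes the proof of Theorem 4.1. ∎

**Corollary 4.3.** Let $\Gamma$ be a set of axioms in any setting.

1. If $\Gamma$ has an $L_{\omega_1\omega}$ or existential second-order correspondent on countable algebras, then it has an infinitary $\forall\exists$ correspondent on countable algebras.
2. If $\Gamma$ has a first-order correspondent, then it has a first-order $\forall\exists$ correspondent.

*Proof.* Item 1 follows from Theorem 4.1.1 and Lemma 2.4. By item 1, a first-order correspondent is preserved under unions of $\omega$-chains of countable algebras. In a countable language, this suffices for the Chang–Łoś–Suszko theorem (cf. [3, Theorem 3.2.3]), which gives item 2. ∎

## 5 Example

The McKinsey axiom $\Box\Diamond p\le\Diamond\Box p$ has rank 2. We show that it is $\boldsymbol\Pi^1_1$-complete in the Boolean setting with one relation. By Theorems 3.1 and 4.1, it suffices to show that its validity set is not Borel.

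For a compact set $Z\subseteq2^\omega$, let $X_Z$ be the disjoint union of $Z$, $\omega+1$ and two reflexive points $e,e'$. Add the following edges:

- from each $w\in Z$ to $\omega$, and to each $m<\omega$ such that $w$ is zero from position $m$ on;
- from each point of $\omega+1$ to $e$;
- from $\omega$ to $e'$.

The resulting relation is closed. The axiom holds at any point having a successor with exactly one successor. This covers all points except those $w\in Z$ which are not eventually zero. At these it fails for $p=\{e\}$.

So the axiom is valid on $X_Z$ iff $Z$ consists of eventually zero sequences. By a theorem of Hurewicz [9, 27.4], the family of such $Z$ is not Borel.

Use as generators the restrictions to $X_Z$ of the clopen subsets of $X_{2^\omega}$. Each atom then either always fails, or holds iff $Z$ misses a fixed closed set. So the code of $X_Z$ is a Borel function of $Z$, and the claim follows.

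## 6 From sets of reals to Sahlqvist axioms

Theorem 4.1.3 leaves room for axioms whose refutation set is Menger but not $\sigma$-compact. We show that such axioms exist whenever a lightface projective set with these two properties does.

**Theorem 6.1.** Let $n\geq1$, and let $M\subseteq2^\omega$ be lightface $\Sigma^1_n$. In some Boolean setting there is a Sahlqvist axiom $\varphi_M$ of rank at most $n+1$ such that $\mathrm{Ref}(\varphi_M)$ is Menger iff $M$ is, and $\sigma$-compact iff $M$ is.

The axiom describes a machine which checks the matrix of a definition of $M$. The main difficulty is to exclude models in which a computation counts as halting although it never halts, while keeping the set of remaining models $G_\delta$.

**Step 1 (normal form).** Put $e=n+2$. There are effectively closed sets $F_4,F_5\subseteq(2^\omega)^e$ such that
$$u_1\in M\quad\text{iff}\quad\exists u_2\,\neg\exists u_3\cdots\neg\exists u_e\ \big((u_1,\dots,u_e)\in F_4\setminus F_5\big).\tag{2}$$
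Indeed, $\Sigma^1_1$ sets are projections of $\Pi^0_2$ sets, so it suffices to express a $\Sigma^0_2$ condition $\exists m\,F(\overline u,m)$ by means of the last quantifier. For this, let $F_5$ say that $u_e=0^\omega$. Let $F_4$ say that $F(\overline u,m)$ holds whenever the first one of $u_e$ is at position $m$.

We need three more sets. Write
$$s(u)=\{m\mid u_1(m)=1\},\qquad\nu(u)=\min\{m\mid u_2(m)=1\},$$
where $\min\varnothing=\omega$. Define the effectively closed sets
$$F_1=\{u\mid\nu(u)=\omega\},\quad F_2=\{u\mid|s(u)|\le\nu(u)\},\quad F_3=\{u\mid\forall m\in s(u)\ \ m\le\nu(u)\}.$$

**Step 2 (the machine).** Let $d=e+3$ and $\Omega=(2^\omega)^d$. We regard each $F_j$ as a subset of $\Omega$ which depends on the first $e$ coordinates.

For a $d$-tuple $w$ of finite words, $w\cdot u$ denotes coordinatewise concatenation, and $[w]=w\cdot\Omega$. A *prefix map* $f:\Omega\to\Omega$ is given by a finite table of pairs $(w,w')$ such that the sets $[w]$ partition $\Omega$ and $f(w\cdot u)=w'\cdot u$. The next lemma is the standard simulation of Turing machines by stacks (cf. [13]).

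**Lemma 6.2.** There are prefix maps $\tau,\iota_1,\dots,\iota_5$ and a clopen set $W\subseteq\Omega$ such that $u\in F_j$ iff $\tau^m\iota_j(u)\in W$ for all $m$.

*Proof.* Take a Turing machine with $e$ one-way input tapes, one work tape and five initial states, which halts from the $j$th initial state iff its input is not in $F_j$. View the coordinates of $\Omega$ as stacks. The first $e$ stacks hold the unread input. The next two hold the halves of the work tape, coded in binary blocks above end markers. The top of the last stack holds the state.

The map $\iota_j$ pushes the end markers and the $j$th initial state. A computation step replaces prefixes of bounded length, which defines $\tau$; on halted or malformed prefixes, let $\tau$ be the identity. Let $W$ say that the state is not the halting one. ∎

Let $h(u)$ be the least $m$ with $\tau^mu\notin W$, and let $h(u)=\omega$ if there is none. Both $h$ and $\nu$ are continuous maps into $\omega+1$.

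**Step 3 (the axioms).** The setting has one relation for each symbol in the following table. The table also defines, for each $v\in2^\omega$, the *intended space* $\Omega_v$ on $\Omega$. All the listed relations are closed.

| Symbol | Interpretation in $\Omega_v$ |
|---|---|
| $\sigma_i$ $(1\le i\le d)$ | the map deleting the first bit of $u_i$ |
| $\tau,\iota_1,\dots,\iota_5$ | the maps of Lemma 6.2 |
| $B_i^\epsilon$ $(1\le i\le d,\ \epsilon\in\{0,1\})$ | the identity on $\{u\mid u_i(0)=\epsilon\}$ |
| $C$ | the identity on $\{u\mid h(u)=\omega\}$ |
| $I$ | the identity on $\{u\mid u_1=v\}$ |
| $Q_i$ $(2\le i\le e)$ | $uQ_iu'$ iff $u_j=u'_j$ for all $j\ne i$ |
| $U$ | $\Omega\times\Omega$ |
| $D$ | $uDu'$ iff $\nu(u')=h(u)$ and $u'\in F_2$ |
| $G$ | $uGu'$ iff $s(u)\supseteq s(u')$ |
| $E$ | $uEu'$ iff $\nu(u')\in s(u)\cup\{\omega\}$ |
| $L$ | $uLu'$ iff $\nu(u')\le\nu(u)$ |
| $J$ | $uJu'$ iff $uQ_2u'$ and $\nu(u')=\omega$ |

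We use the following abbreviations.

- In formulas, $B_i^\epsilon$, $C$ and $I$ stand for $\langle B_i^\epsilon\rangle\top$, $\langle C\rangle\top$ and $\langle I\rangle\top$.
- $\widehat w=\bigwedge_i\bigwedge_{m<|w_i|}\langle\sigma_i\rangle^mB_i^{w_i(m)}$, and $\langle\sigma^w\rangle=\langle\sigma_1\rangle^{|w_1|}\cdots\langle\sigma_d\rangle^{|w_d|}$.
- $\mathsf{Run}$ is the disjunction of the formulas $\widehat w$ for finitely many cylinders $[w]$ whose union is $W$.
- $\widehat F_j=\langle\iota_j\rangle C$. We write $\mathsf{Inf}$, $\mathsf{Size}$ and $\mathsf{Bound}$ for $\widehat F_1$, $\widehat F_2$ and $\widehat F_3$.

These variable-free formulas define closed sets in every space of the setting, and we identify them with those sets. In the axioms below, an equation stands for two inequalities.

**(A1)** $\langle f\rangle p=[f]p$, for $f$ among the $\sigma_i$, $\tau$ and the $\iota_j$.

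**(A2)** $B_i^0=\neg B_i^1$. For $j\ne i$: $\ \langle\sigma_j\rangle B_i^1=B_i^1$ and $\langle\sigma_i\rangle\langle\sigma_j\rangle p=\langle\sigma_j\rangle\langle\sigma_i\rangle p$.

**(A3)** $\widehat w\wedge\langle\sigma^w\rangle p\le\langle f\rangle(\widehat{w'}\wedge\langle\sigma^{w'}\rangle p)$, for $f\in\{\tau,\iota_1,\dots,\iota_5\}$ and $(w,w')$ in the table of $f$.

**(A4)** For $j\ne i$: $\ \langle Q_i\rangle B_j^\epsilon\le B_j^\epsilon$ and $\langle Q_i\rangle\langle\sigma_j\rangle p\le\langle\sigma_j\rangle\langle Q_i\rangle p$.

**(A5)** $\top\le\langle Q_i\rangle\top$ and $\langle Q_i\rangle p\le\langle Q_i\rangle(B_i^\epsilon\wedge\langle\sigma_i\rangle p)$.

**(A6)** $C\le\mathsf{Run}\wedge\langle\tau\rangle C$.

**(A7)** $\langle Q_2\rangle p\le\langle U\rangle p$, $\quad\langle U\rangle p\le\langle\tau\rangle\langle U\rangle p$, $\quad\top\le\langle D\rangle\top$, $\quad\langle G\rangle\langle E\rangle p\le\langle E\rangle p$.

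**(A8)** $\mathsf{Run}\wedge\langle\tau\rangle\langle D\rangle p\wedge\langle U\rangle q\le\langle D\rangle(\langle G\rangle p\wedge\langle E\rangle q)$.

**(A9)** $\neg C\le[D](\neg\mathsf{Inf}\wedge\mathsf{Size})$.

**(A10)** $\langle E\rangle(p\wedge\neg\mathsf{Inf})\le[Q_2](\neg\mathsf{Bound}\vee\langle L\rangle p)$ and $\langle L\rangle\mathsf{Inf}\le\mathsf{Inf}$.

**(A11)** $\langle J\rangle p=\langle Q_2\rangle(\mathsf{Inf}\wedge p)$.

**(N1)** $\neg\mathsf{Inf}\wedge\mathsf{Size}\le\langle Q_2\rangle(\neg\mathsf{Inf}\wedge\mathsf{Bound})$.

**(N2)** $[J]p\le\langle Q_2\rangle(\neg\mathsf{Inf}\wedge p)$.

Let $\Gamma_0$ be the set of these axioms. All of them are Sahlqvist. Axioms (A1)–(A11) have rank 1, while (N1) and (N2) have rank 2.

In $\Omega_v$, the formula $\widehat F_j$ defines $F_j$, and (A1)–(A11) can be read off the table. For (A8), note that $h(u)=1+h(\tau u)$ on $W$, so one more element may be added to a set of size at most $h(\tau u)$. The first part of (A10) says that a member of $s(u)$ lies below every bound of $s(u)$.

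**Step 4 (coordinates).** In this step and the next, $X$ is any space validating (A1)–(A11). We apply Lemma 2.3 without further mention.

By (A1), the relations $\sigma_i$, $\tau$ and $\iota_j$ are functions on $X$. They are continuous, since their graphs are closed. By (A2), each $B_i^1$ is clopen. Define a continuous map $t:X\to\Omega$ by
$$t(x)_i(m)=1\quad\text{iff}\quad\sigma_i^mx\in B_i^1.$$
Then $\widehat w=t^{-1}([w])$ and $\mathsf{Run}=t^{-1}(W)$.

**Lemma 6.3.** The map $t$ commutes with all $\sigma_i$, $\tau$ and $\iota_j$. Moreover, $t[Q_i(x)]=Q_i(t(x))$ for all $x\in X$.

*Proof.* Commutation with $\sigma_i$ follows from (A2).

Let $(w,w')$ be in the table of $f$, and let $t(x)=w\cdot u$. By (A3), $t(fx)\in[w']$ and $\sigma^{w'}fx=\sigma^wx$. Hence $t(fx)=w'\cdot u$.

If $xQ_iy$ and $j\ne i$, then (A4) gives $\sigma_j^mx\,Q_i\,\sigma_j^my$ for all $m$, and so $t(x)_j=t(y)_j$. The set $\{t(y)_i\mid y\in Q_i(x)\}$ is compact. By (A5), it is nonempty and closed under prefixing either bit. It is therefore dense in $2^\omega$, and hence equal to $2^\omega$. ∎

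**Step 5 (standardness).** Write $h(x)$ for $h(t(x))$. By (A6), $x\in C$ implies $h(x)=\omega$. Call $X$ *standard* if the converse holds too. In a standard space, $\widehat F_j=t^{-1}(F_j)$, by Lemmas 6.2 and 6.3.

The idea of the next lemma is as follows. A point outside $C$ which never halts behaves like a nonstandard natural number. By compactness, some set of at most that size contains all numbers. But (N1) says that such a set is bounded, and (N2) says that the numbers are unbounded.

**Lemma 6.4.** $X$ validates (N1) and (N2) iff $X$ is standard.

*Proof.* Suppose that $X$ is standard. If $y\in\mathsf{Size}\setminus\mathsf{Inf}$, then $s(t(y))$ is finite. By Lemma 6.3, there is $b\in Q_2(y)$ such that $\nu(t(b))$ is a finite upper bound of this set. This proves (N1).

For (N2), let $P\supseteq J(x)$ be clopen. By Lemma 6.3, we can choose $a_m\in Q_2(x)$ with $\nu(t(a_m))=m$. Let $a\in Q_2(x)$ be a cluster point of this sequence. Then $\nu(t(a))=\omega$, so $a\in\mathsf{Inf}$, and $a\in J(x)\subseteq P$ by (A11). Hence some $a_m$ lies in $P$. Since $a_m\notin\mathsf{Inf}$, (N2) holds.

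Conversely, assume (N1) and (N2).

*Claim.* If $h(x)\ge m$ and $a_1,\dots,a_m\in U(x)$, then there is $y\in D(x)$ with $a_1,\dots,a_m\in E(y)$.

For $m=0$, this is the seriality of $D$ in (A7). Suppose that $h(x)\ge m+1$ and $a_1,\dots,a_{m+1}\in U(x)$. Then $x\in\mathsf{Run}$ and $h(\tau x)\ge m$. Also $U(x)\subseteq U(\tau x)$, by (A7). So the induction hypothesis gives $y\in D(\tau x)$ with $a_1,\dots,a_m\in E(y)$. By (A8), there is $y'\in D(x)$ with $y'Gy$ and $y'Ea_{m+1}$. By (A7), $E(y)\subseteq E(y')$. This proves the claim.

Now suppose that $h(x)=\omega$ and $x\notin C$. By the claim, the closed set $D(x)$ and the closed sets $E^{-1}[\{a\}]$, for $a\in U(x)$, have the finite intersection property. So there is $y\in D(x)$ with
$$Q_2(x)\subseteq U(x)\subseteq E(y).$$
By (A9), $y\in\mathsf{Size}\setminus\mathsf{Inf}$. By (N1), there is $b\in Q_2(y)$ with $b\in\mathsf{Bound}\setminus\mathsf{Inf}$.

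Let $a\in Q_2(x)\setminus\mathsf{Inf}$. By (A10) at $y$, every clopen neighbourhood of $a$ meets the closed set $L(b)$. Thus $Q_2(x)\setminus\mathsf{Inf}\subseteq L(b)$.

By the second part of (A10), the closed sets $L(b)$ and $\mathsf{Inf}$ are disjoint. Choose a clopen set $P\supseteq\mathsf{Inf}$ which misses $L(b)$. Then $J(x)\subseteq P$ by (A11), while $P$ misses $Q_2(x)\setminus\mathsf{Inf}$. This contradicts (N2). ∎

In particular, every $\Omega_v$ validates $\Gamma_0$.

**Corollary 6.5.** The finite set $\Gamma_0$ of Sahlqvist axioms has an infinitary $\forall\exists$ correspondent on all algebras of its setting. No set of first-order sentences is equivalent to it, even on countable algebras.

*Proof.* Axioms (A1)–(A11) have $\forall\exists$ correspondents, by [4]. Assume that they hold, and put $\mathsf{Run}_m=\bigwedge_{i<m}\langle\tau\rangle^i\mathsf{Run}$. Standardness says that $\bigcap_m\mathsf{Run}_m\subseteq C$. By compactness, this is equivalent to
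$$\forall a\ \Big(a\wedge C\le\bot\ \Rightarrow\ \bigvee_m\,(a\wedge\mathsf{Run}_m\le\bot)\Big).\tag{3}$$
The antecedent is the atom $\top\prec_C\neg a$, and each disjunct is existential by Lemma 2.2.3. Together with Lemma 6.4, this proves the first statement.

On $\Omega$, the function $h$ takes arbitrarily large finite values, since otherwise $F_1$ would be clopen. So for each $m$, some clopen subset of $\Omega_v$ misses $C$ and meets $\mathsf{Run}_m$. By first-order compactness, (3) fails in some countable algebra which is elementarily equivalent to the algebra of $\Omega_v$. That algebra does not validate $\Gamma_0$. ∎

**Step 6 (the reductions).** Let $\varphi_M$ be the conjunction of $\Gamma_0$ with the axiom $I\wedge\mu\le\bot$, where
$$\mu=\langle Q_2\rangle\neg\langle Q_3\rangle\cdots\neg\langle Q_e\rangle(\widehat F_4\wedge\neg\widehat F_5).$$
The $n+1$ diamonds $\langle Q_i\rangle$ give $n+1$ blocks, of which the first is Skeleton, and $\neg\widehat F_5$ gives one more. So $\varphi_M$ is a Sahlqvist axiom of rank at most $n+1$.

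In a standard space, Lemma 6.3 and (2) show that $x\in\mu$ iff $t(x)_1\in M$.

It follows that $\Omega_v$ refutes $\varphi_M$ iff $v\in M$. For a fixed enumeration of the clopen subsets of $\Omega$, the code of $\Omega_v$ depends continuously on $v$, as in Step 3 of Section 3. So $M$ is a continuous preimage of $\mathrm{Ref}(\varphi_M)$. By $(*)$, if $\mathrm{Ref}(\varphi_M)$ is Menger (resp. $\sigma$-compact), then so is $M$.

For the converse, let $T\subseteq\mathcal S\times2^\omega$ consist of the pairs $(z,v)$ such that, for every $m$,
$$I\wedge\bigwedge_{i<m}\langle\sigma_1\rangle^iB_1^{v(i)}\not\le\bot\quad\text{in }A_z^\delta.$$
By Lemma 2.2.3, each displayed condition is a universal sentence, and it depends on finitely many bits of $v$. Hence $T$ is closed.

If $z\in\mathrm{Val}(\Gamma_0)$, then by compactness $(z,v)\in T$ iff $v=t(x)_1$ for some point $x\in I$ of the dual space of $\mathbb H_z$. Therefore
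$$\mathrm{Ref}(\varphi_M)=\mathrm{Ref}(\Gamma_0)\cup T^{-1}[M].$$
The set $\mathrm{Ref}(\Gamma_0)$ is $\sigma$-compact, by Corollary 6.5 and Lemma 2.4. By $(*)$, if $M$ is Menger (resp. $\sigma$-compact), then so is $\mathrm{Ref}(\varphi_M)$. This completes the proof of Theorem 6.1. ∎

## 7 Independence of the dichotomy

Say that an axiom $\varphi$ *obeys the dichotomy* if it has an infinitary $\forall\exists$ correspondent on countable algebras, or $\mathrm{Val}(\varphi)$ is $\boldsymbol\Pi^1_1$-hard.

**Theorem 7.1.** For each $n\ge1$, the following are equivalent in ZFC.

1. In every setting, every axiom of rank at most $n+1$ obeys the dichotomy.
2. In every Boolean setting, every Sahlqvist axiom of rank at most $n+1$ obeys the dichotomy.
3. Every lightface $\Sigma^1_n$ Menger subset of $2^\omega$ is $\sigma$-compact.

*Proof.* By Lemma 2.4 and Theorem 4.1.3, an axiom $\varphi$ violates the dichotomy iff $\mathrm{Ref}(\varphi)$ is Menger and not $\sigma$-compact.

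If $\varphi$ has rank at most $n+1$, then $\mathrm{Ref}(\varphi)$ is lightface $\Sigma^1_n$, by Theorem 3.1.1. So item 3 implies item 1. Item 1 clearly implies item 2. Item 2 implies item 3, by Theorem 6.1. ∎

**Corollary 7.2.**

1. All axioms of rank at most 2 obey the dichotomy.
2. If an inaccessible cardinal is consistent with ZFC, then it is consistent with ZFC that all axioms obey the dichotomy.
3. If $\mathrm V=\mathrm L$, then some Sahlqvist axiom of rank 3, in a Boolean setting, violates the dichotomy.

*Proof.* Item 1 follows from Theorems 3.1.1 and 4.1.1.

Item 2 follows from Theorem 7.1 and [14, Corollary 2.10]. The latter states that, relative to an inaccessible cardinal, it is consistent that all projective Menger sets of reals are $\sigma$-compact.

For item 3, we need a lightface $\Sigma^1_2$ Menger set which is not $\sigma$-compact. Definable counterexamples in $\mathrm L$ are given in [12]; we recall the classical construction of a Luzin set, which suffices here.

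Under $\mathrm V=\mathrm L$, the order $<_{\mathrm L}$ on $2^\omega$ is a lightface $\Sigma^1_2$-good wellordering of type $\omega_1$. For each real $y$, let $x_y$ be the least real lying outside all closed nowhere dense sets with a code below $y$. Then $M=\{x_y\mid y\in2^\omega\}$ is lightface $\Sigma^1_2$. It is uncountable, since singletons are nowhere dense, and it meets each nowhere dense set in a countable set.

Every uncountable compact set contains a nowhere dense Cantor set, so $M$ is not $\sigma$-compact. Given a sequence of open covers of $M$, select one member of each even-numbered cover so as to cover a countable dense subset of $M$. The rest of $M$ is nowhere dense, hence countable, and can be covered using the odd-numbered covers. So $M$ is Menger, and Theorem 7.1 applies with $n=2$. ∎

## 8 Conclusions

The single alternation allowed in [4] is the largest number which guarantees a first-order correspondent. Each further alternation costs, in the worst case, one block of set quantifiers. The $\forall\exists$ shape of the correspondents in [4] is also all that first-order correspondence can ever require. From rank 3 on, whether every axiom obeys the dichotomy depends on set theory. Three questions remain open.

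**Substitution-closed axioms.** The construction of Section 6 exploits the failure of uniform substitution: given (A11), substituting $\mathsf{Inf}$ for $p$ in (N2) yields $\top\le\bot$. We do not know whether ZFC proves the dichotomy for finitely axiomatized normal modal logics, that is, when all substitution instances are required to be valid.

**One relation.** The lower bound of Theorem 3.1 uses a single subordination relation, while Theorem 6.1 uses several. We do not know whether Theorem 7.1 can be sharpened to a single relation, or to contact algebras.

**Non-distributive lattices.** Theorems 3.1.1 and 4.1 hold without distributivity. In that case, nesting $\wedge$ and $\vee$ already raises the rank. We do not know whether axioms of modal depth one then reach all levels of the projective hierarchy.
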